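# Convergence of Subdifferentials when Slopes Are Known Only on a Dense Set

Claude

*Autonomous unpublished manuscript*

Let $f$ be a convex function on a Hilbert space, bounded below, whose gradient is locally $\alpha$-Hölder. We prove that if $\alpha>1/2$, then every lower semicontinuous convex function whose slope agrees with that of $f$ on a dense set differs from $f$ by a constant. For $\alpha=1/2$ this fails in the plane, and we identify all moduli of continuity for which it holds. For a limit $f$ of this kind on $\mathbb R^n$ with $\alpha>1/2$, graph convergence of convex subdifferentials is equivalent to almost everywhere convergence of the slopes, and also to their convergence as distributions. In infinite dimension, locally uniform convergence of the slopes on a dense set suffices, with no compactness assumption. When $\nabla f$ is globally $\alpha$-Hölder and $f$ has a minimizer, we obtain a stability estimate with an absolute constant and the optimal exponent.

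*Keywords:* Convex function, slope determination, convergence of slopes, convergence of subdifferentials, eikonal equation, stability.

*2020 Mathematics Subject Classification:* Primary 49J52; secondary 26B25, 35F21, 49J45.

## 1. Introduction

Attouch's theorem [2] describes variational convergence of convex functions through their subdifferentials. A recent line of work replaces the subdifferential by a single number, the slope $s_f(x)=d(0,\partial f(x))$. A lower semicontinuous convex function that is bounded below is determined by its slope up to a constant. This was proved for $\mathcal C^2$ functions in [4], for nonsmooth functions on Hilbert spaces in [14], and on Banach spaces in [18]. A stability estimate was obtained in [8]. Daniilidis, Salas and Tapia-García [9] showed that in finite dimension, for a limit bounded below, epi-convergence of slopes is equivalent to graph convergence of subdifferentials. Pérez-Aros, Thibault and Zagrodny [16] showed that this equivalence fails in infinite dimension, and recovered it under a compactness type assumption (CTA); see also [15].

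These results use the slope at every point, including the points of nondifferentiability. Such points form a null set in $\mathbb R^n$, so integrals and generic samples of the slope do not see them. Yet gradient curves can run inside this set, and the lower inequality in epi-convergence has to be checked there. Subdifferentials behave better: by maximality, it suffices to approach each point of the limit graph along one sequence [16, Lemma 4.15]. We ask whether slopes have a similar property. In particular, does $\|\nabla f\|$, known almost everywhere, determine $f$ among all convex functions? Does weak convergence of slopes force convergence of subdifferentials?

The functions $|t|$ and $|t-1|$ show that some regularity of $f$ is needed. We find the exact modulus of continuity that is required. Let $f$ be convex on a Hilbert space, with $\inf s_f=0$, and let $\nabla f$ have, locally, a multiple of $\omega$ as modulus of continuity. If
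$$\liminf_{\delta\downarrow0}\frac{\omega(\delta)}{\sqrt\delta}=0,\tag{1}$$
then the values of $s_f$ on any dense set determine $f$, up to a constant, among all lower semicontinuous convex functions. In dimension at least two this statement is false for every modulus that violates (1) (Theorem 6.2). No regularity is assumed of the competing function.

For such a limit $f$ on $\mathbb R^n$, and under (1), graph convergence of subdifferentials is equivalent to convergence of the slopes on a dense set, almost everywhere, or as distributions (Theorem 6.3). In any Hilbert space, a locally uniform version of these hypotheses gives graph convergence without (CTA) or separability (Theorem 6.1).

The result is also quantitative. Suppose that $f$ has a minimizer, that $\nabla f$ is $\alpha$-Hölder on the whole space with constant $L$, and that $|s_g^2-s_f^2|\le\varepsilon$ on a dense set. Then
$$\|\xi-\nabla f(x)\|^2\le C\Big(\varepsilon+L^{1/\alpha}\,d(x,\operatorname{argmin}f)\,\varepsilon^{1-\frac1{2\alpha}}\Big)\quad\text{for all }\xi\in\partial g(x),\tag{2}$$
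where $C$ is an absolute constant (Corollary 4.2). The exponent is optimal for every $\alpha\in[1/2,1]$.

The comparison principle on which [8, 14, 18] rest is false for slopes known almost everywhere, even when $f$ is quadratic (Example 5.3). We start instead from an idea used in [10, Proposition 3.2] for two $\mathcal C^2$ functions: follow $\|\nabla g-\nabla f\|$ along gradient curves. For smooth functions with equal slopes this quantity cannot decrease. It can decrease along a curve trapped in the singular set of $g$. Using a sup-convolution in the manner of Lasry and Lions [12], we show that monotonicity survives along a suitably chosen approximate backward curve. Informally, the threshold comes from comparing that curve with the given one. Two gradient curves that merge were at distance $O(t^{1/(1-\alpha)})$ a time $t$ earlier, and this is negligible in a second difference precisely when $\alpha>1/2$.

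Three other lines of work are related. Persistence of singularities and backward solvability for Hamilton–Jacobi equations with smooth data are studied in [1, 3]; our right-hand side $s_f$ need not even be Lipschitz. In [5] it is shown that a convex function on a Hilbert space whose slope is continuous everywhere is $\mathcal C^1$. The profile $|t|^{3/2}$, which we use in Section 5, appears there in an example on loss of Hölder regularity. Finally, [13] obtains convergence of gradient flows from the upper epi-limit inequality for slopes, but assumes that the functions already converge.

Section 2 fixes the notation and recalls the facts we need. Section 3 proves the basic estimate along a gradient curve, and Section 4 derives the stability inequality from it. Section 5 shows by examples that the smoothness threshold, the exponent, the Hilbert norm and, in infinite dimension, the local uniformity all matter. The determination and convergence theorems are proved in Section 6.

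## 2. Notions and preliminary results

Throughout, $H$ is a real Hilbert space, and $\mathbb B(x,r)$ and $\mathbb B[x,r]$ are its open and closed balls. We write $\Gamma_0(H)$ for the set of lower semicontinuous proper convex functions on $H$.

### 2.1. Slopes and subdifferentials

For $g\in\Gamma_0(H)$ we put $s_g(x):=d(0,\partial g(x))$, which is $+\infty$ when $\partial g(x)=\emptyset$. The notation $\partial f_k\xrightarrow{P.K.}\partial f$ means Painlevé–Kuratowski convergence of the graphs in the norm topology, and $\operatorname{Li}$ denotes the lower limit of sets. Epi-convergence is denoted by $\xrightarrow{e}$. For $f,f_k\in\Gamma_0(H)$, [16, Lemma 4.15 and Theorem 7.6(a)] give
$$\operatorname{gph}\partial f\subset\operatorname{Li}\operatorname{gph}\partial f_k\ \Longrightarrow\ \partial f_k\xrightarrow{P.K.}\partial f\ \Longrightarrow\ s_{f_k}\xrightarrow{e}s_f.\tag{3}$$

We use two more standard facts about $g\in\Gamma_0(H)$.

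**(F1)** If an open ball meets $\operatorname{dom}g$, and all subgradients of $g$ at points of the ball have norm at most $K$, then $g$ is finite and $K$-Lipschitz on the ball [7, Chapter 1, Theorem 7.3].

**(F2)** If $g$ is finite on an open set, then it is locally Lipschitz and subdifferentiable there. For a Lipschitz curve $\gamma$ in that set and almost every $t$, one has $(g\circ\gamma)'(t)=\langle\xi,\gamma'(t)\rangle$ for all $\xi\in\partial g(\gamma(t))$.

### 2.2. Gradient curves

We call $f\in\Gamma_0(H)$ *smooth* if $U_f:=\operatorname{Dom}\partial f$ is open and $f$ is $\mathcal C^1$ on $U_f$. This covers finite $\mathcal C^1$ convex functions as well as the usual barriers.

Each point of $U_f$ is the origin of a unique *gradient curve* $x:[0,+\infty[\to U_f$ satisfying $x'=-\nabla f(x)$. Its speed $s_f(x(t))$ is nonincreasing, and so is the distance between two gradient curves. Moreover,
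$$s_f(x(t))\le s_f(z)+\frac{\|x(0)-z\|}{t}\qquad(z\in U_f,\ t>0);\tag{4}$$
see [6, Théorèmes 3.1 and 3.2]. In particular $s_f(x(t))\to\inf s_f$ as $t\to\infty$.

### 2.3. Smoothness classes and sampled slopes

A *modulus* is a nondecreasing function $\omega:[0,+\infty[\to[0,+\infty[$ that tends to $0$ at $0$.

**Definition 2.1.** The class $\mathcal F_\omega(H)$ consists of the smooth $f\in\Gamma_0(H)$ such that $\inf s_f=0$ and each point of $U_f$ has a neighborhood on which $\|\nabla f(y)-\nabla f(z)\|\le L\,\omega(\|y-z\|)$ for some constant $L$.

By Ekeland's principle [11], $\inf s_f=0$ whenever $f$ is bounded below.

**Definition 2.2.** Let $f$ be smooth and let $f_k\in\Gamma_0(H)$. We say that $\{s_{f_k}\}$ *brackets* $s_f$ if each point of $U_f$ has a neighborhood $V\subset U_f$ such that, for every $r>0$ and all large $k$,
$$\inf_{\mathbb B(y,r)}s_{f_k}-r\ \le\ s_f(y)\ \le\ \sup_{\mathbb B(y,r)}s_{f_k}+r\qquad\text{for all }y\in V.\tag{5}$$

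Thus each small ball must contain one point where the slope is not too large and one where it is not too small. Since $s_f$ is continuous on $U_f$, this holds if there is a dense set $D\subset U_f$ such that every point of $U_f$ has a neighborhood $V$ with $\sup_{D\cap V}|s_{f_k}-s_f|\to0$.

Upper bounds pass easily from samples to all subgradients.

**Lemma 2.3.** *Let $g\in\Gamma_0(H)$, $0\ne\xi\in\partial g(y)$, $0<r<1$ and $y':=y+\sqrt r\,\xi/\|\xi\|$. Then*
$$\|\xi\|\le\frac{1+\sqrt r}{1-\sqrt r}\ \inf_{\mathbb B(y',r)}s_g.$$

**Proof.** For $z\in\mathbb B(y',r)$ and $\eta\in\partial g(z)$, monotonicity gives
$$(\sqrt r+r)\|\eta\|\ge\langle\eta,z-y\rangle\ge\langle\xi,z-y\rangle\ge(\sqrt r-r)\|\xi\|.\qquad\square$$

## 3. An estimate along a gradient curve

Until Proposition 3.6 we work in a normalized setting. Fix a smooth $f\in\Gamma_0(H)$, a gradient curve $x(\cdot)$ of $f$, a real $A\ge1$ and an integer $T\ge1$. Put
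$$\Sigma:=x([0,T+1]),\quad \Omega_0:=\{y\mid d(y,\Sigma)\le A/3\},\quad \Omega:=\{y\mid d(y,\Sigma)<A/3+4\}.$$
Assume that $\Omega\subset U_f$, that $\nabla f$ is uniformly continuous on $\Omega$, and that $\|\nabla f(y)-\nabla f(z)\|\le1$ whenever $y,z\in\Omega$ and $\|y-z\|\le1$. Subdividing segments gives
$$\|\nabla f(y)-\nabla f(z)\|\le\lceil\|y-z\|\rceil\le1+\|y-z\|\quad\text{if }[y,z]\subset\Omega.\tag{6}$$
In particular, $\nabla f$ is bounded on $\Omega$.

Let $\tau$ be the reciprocal of a positive integer. We consider functions $g\in\Gamma_0(H)$ that are finite on $\Omega$ and satisfy the following two conditions.

**(G1)** For all $y\in\Omega$ and $\xi\in\partial g(y)$, one has $\|\xi\|^2\le s_f(y)^2+1$ and $\|\xi-\nabla f(y)\|\le A$.

**(G2)** Every open ball of radius $\tau^2$ in $\Omega$ contains a point $z$ with $s_g(z)^2\ge s_f(z)^2-1$.

The symbols $O$ and $o$ refer to $\tau\downarrow0$. These bounds, and the phrase "for small $\tau$", depend only on $f$, $x(\cdot)$, $A$ and $T$. They are uniform in $g$ and in the points considered.

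Put $w:=g-f$, $m(t):=w(x(t))$ and $h:=1/A$. By (G1) and (F2), $w$ is $A$-Lipschitz on segments in $\Omega$. For $y\in\Omega_0$ define
$$\Phi_y(u):=\frac{w(y+hu)-w(y)}h-\frac12\|u\|^2,\qquad M(y):=\sup_{\|u\|\le3A}\Phi_y(u).$$
The function $M$ is our substitute for $\frac12\|\nabla g-\nabla f\|^2$. It is $2A^2$-Lipschitz on segments in $\Omega_0$. Since $\Phi_y(0)=0$ and $\Phi_y(u)\le A\|u\|-\frac12\|u\|^2$, we have $0\le M\le A^2/2$.

If $y\in\Omega_0$, $\|z-y\|<\tau^2$ and $\xi\in\partial g(z)$, then
$$g(y')\ge g(y)+\langle\xi,y'-y\rangle-O(\tau^2)\ \text{ for all }y'\in H,\qquad \|\xi-\nabla f(y)\|\le A+o(1).\tag{7}$$

The first lemma uses only (G1).

**Lemma 3.1.** *The following hold.*

(a) *$-\frac12\le m'(t)\le2s_f(x(t))^2+\frac12$ for almost every $t\in[0,T+1]$.*

(b) *$M(x(t))\le h^{-1}\big(m(t+h)-m(t)\big)+14A$ for all $t\in[0,T]$.*

(c) *For small $\tau$, if $\|z-x(0)\|<\tau^2$ and $\xi\in\partial g(z)$, then*
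$$\|\xi-\nabla f(x(0))\|^2\le12\big(m(1)-m(0)+2A\big).$$

**Proof.** Let $\gamma$ be a Lipschitz curve in $\Omega$. From (F2), (G1) and $\langle\xi,\gamma'\rangle\ge-\frac12(\|\xi\|^2+\|\gamma'\|^2)$ we obtain
$$(w\circ\gamma)'\ge-\tfrac12\|\gamma'+\nabla f(\gamma)\|^2-\tfrac12\quad\text{a.e.}\tag{8}$$

(a) The lower bound is (8) with $\gamma=x$. For the upper bound, let $p=\nabla f(x(t))$ and $\xi\in\partial g(x(t))$. Then $m'=\|p\|^2-\langle\xi,p\rangle\le2\|p\|^2+\frac12$.

(b) Given $\|u\|\le3A$, take $\gamma(\theta):=x(t+\theta)+(h-\theta)u$ for $\theta\in[0,h]$. By (6), $\|\gamma'+\nabla f(\gamma)\|\le\|u\|+3$. Hence (8) gives
$$m(t+h)\ge w(x(t)+hu)-\tfrac h2\|u\|^2-h(3\|u\|+5).$$
Since $3\|u\|+5\le14A$, (b) follows on taking the supremum over $u$.

(c) Put $b:=(\xi-\nabla f(x(0)))/6$, so that $\|b\|\le A/6+o(1)$. By (6) and (7),
$$w(x(0)+b)-m(0)\ge6\|b\|^2-\|b\|(1+\|b\|)-o(1).$$
The curve $\gamma(t):=x(t)+(1-t)b$, $t\in[0,1]$, satisfies $\|\gamma'+\nabla f(\gamma)\|\le2\|b\|+1$. Therefore (8) yields, for small $\tau$,
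$$m(1)-m(0)\ge3\|b\|^2-3\|b\|-1-o(1)\ge3\|b\|^2-2A.\qquad\square$$

The convexity of $g$ places almost maximizers of $\Phi_y$ in a sublevel set of $f$.

**Lemma 3.2.** *For every $y\in\Omega_0$ there is $u$ with $\|u\|\le2A$ such that*
$$\Phi_y(u)\ge M(y)-\tau^2\quad\text{and}\quad f(y+hu)\le f(y)-hM(y)+\tfrac h2+O(\tau^2).$$

**Proof.** Ekeland's principle on $\mathbb B[0,3A]$ provides $u$ with $\Phi_y(u)\ge\max\{0,M(y)-\tau^2\}$ and
$$\Phi_y(u')\le\Phi_y(u)+\tau^2\|u'-u\|\quad\text{whenever }\|u'\|\le3A.$$
Since $\Phi_y(u)\ge0$, we have $\|u\|\le2A$, so $u$ is interior to the ball.

Take $\eta\in\partial g(y+hu)$. Replacing $g$ near $y+hu$ by the corresponding affine minorant gives a differentiable minorant of $\Phi_y$ that touches it at $u$. Hence
$$\|\eta-\nabla f(y+hu)-u\|\le\tau^2.$$
Now (G1) gives $\|\eta\|^2\le\|\eta-u\|^2+1+O(\tau^2)$, that is,
$$\langle\eta,u\rangle-\tfrac12\|u\|^2\le\tfrac12+O(\tau^2).$$
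Since $g(y+hu)-g(y)\le h\langle\eta,u\rangle$, we conclude that
$$h(M(y)-\tau^2)\le h\Phi_y(u)\le f(y)-f(y+hu)+\tfrac h2+O(\tau^2).\qquad\square$$

Sublevel sets of $f$ are convex, so one projection handles all these almost maximizers at once. This produces a step along which $M$ almost decreases, with a gain when the step deviates from $\nabla f$. It is the central point of the paper.

**Lemma 3.3.** *For small $\tau$ and every $y$ with $d(y,\Sigma)\le A/4$ there is $v\in H$ with $\|v\|=O(1)$ such that $y^+:=y+\tau v$ and $\beta:=\|v-\nabla f(y)\|$ satisfy*
$$M(y^+)-M(y)\le\tau A\big(2-\tfrac12\beta^2\big),\tag{9}$$
$$w(y^+)-w(y)\ge-\tau\big(M(y)+3A+A\beta\big).\tag{10}$$

**Proof.** Put $p:=\nabla f(y)$. By (G2) there is a vector $\xi$ satisfying (7) and
$$\|\xi\|^2\ge\|p\|^2-1-o(1).\tag{11}$$
Consider the closed convex set
$$Q:=\{u\in\mathbb B[0,3A]\mid f(y+hu)\le f(y)-hM(y)+h\}.$$
By Lemma 3.2 it is nonempty for small $\tau$. For $u\in Q$, (7) gives
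$$M(y)\ge\Phi_y(u)\ge\langle\xi,u\rangle+M(y)-1-\tfrac12\|u\|^2-o(1).$$
Together with (11), this shows that $\|\xi-u\|^2\ge\|p\|^2-3-o(1)$ for all $u\in Q$. Let $v$ be the element of least norm in $\xi-Q$. Then $\|v\|=O(1)$ and
$$\|v\|^2\ge\|p\|^2-3-o(1),\qquad\langle\xi-u,v\rangle\ge\|v\|^2\ \text{ for all }u\in Q.\tag{12}$$
For small $\tau$ the segment $[y,y^+]$ lies in $\Omega_0$. By (7) and the uniform continuity of $\nabla f$,
$$w(y^+)-w(y)\ge\tau\langle\xi-p,v\rangle-o(\tau).\tag{13}$$

Let $u$ be given by Lemma 3.2 at the point $y^+$. Replacing $y^+$ by $y$ changes each term of the second inequality of that lemma by $O(\tau)$. Hence $u\in Q$ for small $\tau$. The vector $u':=u+\tau v/h$ has norm at most $3A$ for small $\tau$, and $y+hu'=y^++hu$. Therefore
$$hM(y)\ge h\Phi_y(u')\ge hM(y^+)+w(y^+)-w(y)-\tau\langle u,v\rangle-O(\tau^2).$$
Using (13) and then (12), we get
$$\begin{aligned}h\big(M(y^+)-M(y)\big)&\le\tau\big(\langle p,v\rangle-\|v\|^2\big)+o(\tau)\\&=\tfrac\tau2\big(\|p\|^2-\|v\|^2-\beta^2\big)+o(\tau)\le\tau\big(2-\tfrac12\beta^2\big).\end{aligned}$$
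This is (9).

Now put $\zeta:=\xi-p$. For small $\tau$ we have $\|h\zeta\|\le2$, so (6) and (7) give
$$M(y)\ge\Phi_y(\zeta)\ge\tfrac12\|\zeta\|^2-2A-o(1).$$
By (11),
$$\langle\zeta,p\rangle=\tfrac12\big(\|\xi\|^2-\|p\|^2-\|\zeta\|^2\big)\ge-M(y)-2A-\tfrac12-o(1).$$
Also $\langle\zeta,v-p\rangle\ge-A\beta-o(1)$. Substituting these two bounds in (13) proves (10). $\square$

The step in Lemma 3.3 may lead away from the given gradient curve, so we penalize the distance to it. For $t\in[0,T]$ and $y\in\mathbb B[x(t),A/3]$ put
$$\Psi_t(y):=\tfrac12M(y)+m(t)-w(y)+2A\|y-x(t)\|,\qquad n(t):=\inf_{\mathbb B[x(t),A/3]}\Psi_t.$$
Since $w$ is $A$-Lipschitz on this ball,
$$\Psi_t(y)\ge\tfrac12M(y)+A\|y-x(t)\|,\qquad0\le n(t)\le\tfrac12M(x(t))\le\tfrac14A^2.\tag{14}$$

**Lemma 3.4.** *For small $\tau$ and all $t\in[\tau,T]$,*
$$n(t-\tau)+m(t)-m(t-\tau)\le(1+2\tau)\,n(t)+16A\tau.\tag{15}$$

**Proof.** Since $\Psi_t(x(t))\le A^2/4$, the infimum defining $n(t)$ may be restricted to points $y$ with $\Psi_t(y)\le A^2/4$. Take such a point. By (14), $R:=\|y-x(t)\|\le A/4$. Let $y^+$ and $\beta$ be as in Lemma 3.3.

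We have $x(t-\tau)=x(t)+\tau\nabla f(x(t))+o(\tau)$. Thus (6) gives
$$\|y^+-x(t-\tau)\|\le R+\tau(\beta+1+R)+o(\tau),$$
which is at most $A/3$ for small $\tau$. Combining this with (9) and (10), we obtain
$$\Psi_{t-\tau}(y^+)+m(t)-m(t-\tau)\le\Psi_t(y)+\tau\Big(M(y)+2AR+A\big(6+3\beta-\tfrac14\beta^2\big)\Big)+o(\tau).$$
Here $3\beta-\frac14\beta^2\le9$, and $M(y)+2AR\le2\Psi_t(y)$ by (14). Taking the infimum over $y$ proves (15). $\square$

**Lemma 3.5.** *For small $\tau$, if $\|z-x(0)\|<\tau^2$ and $\xi\in\partial g(z)$, then*
$$\|\xi-\nabla f(x(0))\|^2\le2000\big(s_f(x(T))^2+AT\big).$$

**Proof.** Put $P:=s_f(x(T))^2$ and $t_j:=j\tau$. By Lemma 3.1(a) and the monotonicity of the speed, $m'\le2P+\frac12$ almost everywhere on $[T,T+1]$. Then (14) and Lemma 3.1(b) give $n(T)\le P+8A$.

Fix $t_i\in[0,T]$. The function $M\circ x$ is Lipschitz with a constant independent of $g$. By (14) and Lemma 3.1(a),(b), for small $\tau$,
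$$\begin{aligned}2\tau\sum_{t_i<t_j\le T}n(t_j)&\le\int_{t_i}^TM(x(t))\,dt+o(1)\\&\le\frac1h\int_T^{T+h}m-\frac1h\int_{t_i}^{t_i+h}m+14AT+o(1)\\&\le m(T)-m(t_i)+2P+16AT.\end{aligned}$$
Sum (15) over the grid points in $]t_i,T]$. The increment $m(T)-m(t_i)$ cancels, and we are left with
$$n(t_i)\le n(T)+2P+32AT\le3P+40AT.$$
Next sum (15) over the grid points in $]0,1]$, and use this bound together with $n(0)\ge0$. This gives $m(1)-m(0)\le9P+136AT$. Lemma 3.1(c) completes the proof. $\square$

We now remove the normalization.

**Proposition 3.6.** *Let $f\in\Gamma_0(H)$ be smooth and let $x(\cdot)$ be one of its gradient curves. Let $\sigma,\delta>0$, $A\ge\sigma$ and $T\ge\delta/\sigma$, and put*
$$\Omega:=\Big\{y\ \Big|\ d\big(y,x([0,3T])\big)<\frac{A\delta}{3\sigma}+4\delta\Big\}.$$
*Assume that $\Omega\subset U_f$, that $\nabla f$ is uniformly continuous on $\Omega$, and that $\|\nabla f(y)-\nabla f(z)\|\le\sigma$ whenever $y,z\in\Omega$ and $\|y-z\|\le\delta$.*

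*Then there is $r>0$ with the following property. Let $g\in\Gamma_0(H)$ be finite on $\Omega$ and satisfy:*

(i) *$\|\xi\|^2\le s_f(y)^2+\sigma^2$ and $\|\xi-\nabla f(y)\|\le A$ for all $y\in\Omega$ and $\xi\in\partial g(y)$;*

(ii) *every open ball of radius $r$ in $\Omega$ contains a point $z$ with $s_g(z)^2\ge s_f(z)^2-\sigma^2$.*

*Then, with $C_0:=4000$, for all $z\in\mathbb B(x(0),r)$ and $\xi\in\partial g(z)$,*
$$\|\xi-\nabla f(x(0))\|^2\le C_0\Big(s_f(x(T))^2+AT\,\frac{\sigma^2}{\delta}\Big).\tag{16}$$

**Proof.** Put $\tilde f(y):=f(\delta y)/(\delta\sigma)$ and $\tilde g(y):=g(\delta y)/(\delta\sigma)$. Then $\tilde x(t):=x(\delta t/\sigma)/\delta$ is a gradient curve of $\tilde f$. Put $\tilde A:=A/\sigma$ and $\tilde T:=\lceil T\sigma/\delta\rceil$. We have
$$T\sigma/\delta\le\tilde T\le2T\sigma/\delta,\qquad \tilde T+1\le3T\sigma/\delta.$$
Fix $\tau$ small enough for Lemma 3.5 to hold for these data, and take $r:=\delta\tau^2$. Then $\tilde g$ satisfies (G1) and (G2). Since $s_f\circ x$ is nonincreasing, Lemma 3.5 gives (16). $\square$

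## 4. A stability inequality

Under a global assumption on $\nabla f$, the a priori bound $A$ can be eliminated.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $f:H\to\mathbb R$ be convex with uniformly continuous gradient. Let $\sigma,\delta>0$ be such that $\|\nabla f(y)-\nabla f(y')\|\le\sigma$ whenever $\|y-y'\|\le\delta$. If $g\in\Gamma_0(H)$ satisfies $|s_g^2-s_f^2|\le\sigma^2$ on a dense subset of $H$, then $g$ is finite on $H$ and*
$$\|\xi-\nabla f(x)\|^2\le C\Big(s_f(z)^2+\sigma^2+\frac{\sigma^2}\delta\|x-z\|\Big)\tag{17}$$
*for all $x,z\in H$ and $\xi\in\partial g(x)$.*

**Proof.** By translation and scaling we may assume that $z=0$ and $\sigma=\delta=1$. Letting $r\downarrow0$ in Lemma 2.3 shows that $\|\xi\|^2\le s_f(y)^2+1$ for all $(y,\xi)\in\operatorname{gph}\partial g$. By (F1), $g$ is finite. Condition (ii) of Proposition 3.6 holds for every $r>0$.

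Put $b:=s_f(0)$ and
$$a(R):=\sup\{\|\xi-\nabla f(y)\|\mid\|y\|\le R,\ \xi\in\partial g(y)\}.$$
Since $s_f(y)\le b+1+\|y\|$, we have $a(R)\le2R+2b+3$.

Let $R\ge\max\{1,b^2\}$, and put $T:=\sqrt R$ and $A:=\max\{1,a(30R)\}$. Then $A\le65R$. Consider a gradient curve with $\|x(0)\|\le R$. Comparing it with the gradient curve issued from $0$, we get $\|x(t)\|\le R+bt\le4R$ on $[0,3T]$. The set $\Omega$ of Proposition 3.6 is therefore contained in $\mathbb B(0,30R)$, so condition (i) holds. By (4), $s_f(x(T))\le2\sqrt R$. Hence (16) gives
$$a(R)^2\le C_0\big(5R+\sqrt R\,a(30R)\big).$$

Put $\varphi(R):=a(R)/\sqrt R$. Then $\varphi(R)^2\le C_0(5+6\varphi(30R))$. By Young's inequality there is an absolute constant $C_1$ such that
$$\varphi(R)\le C_1+\tfrac1{30}\varphi(30R).$$
Since $\varphi(30^jR)\le7\cdot30^{j/2}\sqrt R$, iteration yields $\varphi(R)\le2C_1$. Taking $R=\max\{1,b^2,\|x\|\}$ proves (17). $\square$

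**Corollary 4.2.** *Let $f:H\to\mathbb R$ be convex with a minimizer, and let $\nabla f$ be $\alpha$-Hölder on $H$ with constant $L>0$. If $g\in\Gamma_0(H)$ and $|s_g^2-s_f^2|\le\varepsilon$ on a dense set, where $\varepsilon>0$, then (2) holds for every $x\in H$.*

**Proof.** Take $\sigma=\sqrt\varepsilon$ and $\delta=(\sigma/L)^{1/\alpha}$ in (17), and let $z$ range over $\operatorname{argmin}f$. $\square$

## 5. Slopes on dense sets, counterexamples

The first example shows that the exponent $1/2$ cannot be reached.

**Example 5.1.** On the Euclidean plane consider the convex functions
$$f(x):=\tfrac23\big(|x_1|^{3/2}+|x_2|^{3/2}\big),\qquad g(x):=\tfrac{\sqrt2}3\big(|x_1|+|x_2|\big)^{3/2}.$$
Both are coercive and vanish only at the origin, and $\nabla f$ is $\frac12$-Hölder. Off the coordinate axes,
$$s_f(x)^2=|x_1|+|x_2|=s_g(x)^2.$$
Nevertheless $f-g$ is not constant.

Smoothness of the approximating functions does not help. The Moreau envelopes $f_k$ of $g$ with parameter $1/k$ have Lipschitz gradients, and their slopes increase pointwise to $s_g$. Thus $s_{f_k}\to s_f$ almost everywhere and in $L^1_{\rm loc}$, while $\partial f_k\xrightarrow{P.K.}\partial g\ne\partial f$. $\square$

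A regularization of this pair shows that (2) is sharp.

**Example 5.2.** Let $\alpha\in[1/2,1]$ and $\delta>0$. Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(t)=\min\{t/\sqrt\delta,\sqrt t\}$ for $t\ge0$. Then $0\le|t|-\psi'(t)^2\le\delta/4$, and
$$|\psi'(t)-\psi'(t')|\le\min\Big\{\frac{|t-t'|}{\sqrt\delta},\sqrt{2|t-t'|}\Big\}\le\sqrt2\,\delta^{\frac12-\alpha}|t-t'|^\alpha.$$
With $g$ as in Example 5.1, put
$$\lambda:=\tfrac12\delta^{\alpha-\frac12},\qquad F(x):=\lambda\big(\psi(x_1)+\psi(x_2)\big),\qquad G:=\lambda g.$$
Then $\nabla F$ is $\alpha$-Hölder with constant $1$, and $|s_G^2-s_F^2|\le\varepsilon:=\delta^{2\alpha}$ off the axes. For $\delta\le1$, the subgradient $\xi=\frac{\lambda}{\sqrt2}(1,1)$ of $G$ at $x=(1,0)$ satisfies
$$\|\xi-\nabla F(x)\|^2=(2-\sqrt2)\lambda^2=\tfrac{2-\sqrt2}4\,\varepsilon^{1-\frac1{2\alpha}}.$$
Letting $\delta\downarrow0$ shows that the order in $\varepsilon$ of (2) cannot be improved. $\square$

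For functions bounded below, the inequality $s_f\le s_g$ at every point implies $f-\inf f\le g-\inf g$; see [18] and [16, Theorem 2.6]. This has no almost everywhere version.

**Example 5.3.** On the Euclidean plane let $f(x):=\frac12\|x\|^2$ and $g(x):=\frac1{2\sqrt2}(|x_1|+|x_2|)^2$. Off the axes, $s_g(x)=|x_1|+|x_2|\ge s_f(x)$. Both functions have minimum $0$, but $g(1,0)<f(1,0)$. $\square$

The threshold also depends on the norm.

**Example 5.4.** Let $1\le q<2$, and give $\mathbb R^2$ the norm whose dual is the $\ell_q$ norm. Slopes are then computed with the $\ell_q$ norm. The functions
$$f(x):=\tfrac q{q+1}\big(|x_1|^{1+1/q}+|x_2|^{1+1/q}\big),\qquad g(x):=2^{-1/q}\tfrac q{q+1}\big(|x_1|+|x_2|\big)^{1+1/q}$$
both have slope $(|x_1|+|x_2|)^{1/q}$ off the axes. Their difference is not constant, although the derivative of $f$ is Hölder with exponent $1/q>1/2$. $\square$

In infinite dimension, the uniformity in Definition 2.2 cannot be replaced by (CTA).

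**Example 5.5.** On $\ell_2$ let $f(x):=\frac12x_1^2$ and $f_k(x):=\frac1{2\sqrt2}(|x_1|+|x_k|)^2$ for $k\ge2$. On the dense set of sequences with no zero coordinate,
$$s_{f_k}(x)=|x_1|+|x_k|\to|x_1|=s_f(x).$$
If $x$ is finitely supported, then $\nabla f(x)/\sqrt2\in\partial f_k(x)$ for large $k$. Since lower limits of sets are closed, (3) gives $\partial f_k\xrightarrow{P.K.}\partial(f/\sqrt2)\ne\partial f$. By [16, Proposition 7.3], the sequence satisfies (CTA). $\square$

## 6. Determination and convergence of subdifferentials

We first prove the convergence theorem, in an arbitrary Hilbert space.

**Theorem 6.1.** *Let $\omega$ satisfy (1), let $f\in\mathcal F_\omega(H)$, and let $f_k\in\Gamma_0(H)$ be such that $\{s_{f_k}\}$ brackets $s_f$. Then each $\bar x\in U_f$ has a neighborhood on which $f_k$ is finite for all large $k$, and*
$$x_k\to\bar x,\quad\xi_k\in\partial f_k(x_k)\quad\Longrightarrow\quad\|\xi_k-\nabla f(\bar x)\|\to0.\tag{18}$$
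*In particular, $\partial f_k\xrightarrow{P.K.}\partial f$ and $s_{f_k}\xrightarrow{e}s_f$.*

**Proof.** Let $x(\cdot)$ be the gradient curve of $f$ issued from $\bar x$, and fix $T\ge1$. The set $\Sigma:=x([0,3T])$ is a compact subset of $U_f$. Write $V_j:=\{y\mid d(y,\Sigma)<j\rho\}$. A finite covering of $\Sigma$ provides $\rho,K,L>0$ such that:

- $V_3\subset U_f$, and $s_f\le K$ on $V_3$;
- $\|\nabla f(y)-\nabla f(z)\|\le L\omega(\|y-z\|)$ whenever $y,z\in V_3$ and $\|y-z\|<\rho$;
- for each $r>0$, (5) holds on $V_3$ for all large $k$.

Let $r>0$ be small and $k$ large. By Lemma 2.3 and the first inequality in (5), every $\xi\in\partial f_k(y)$ with $y\in V_2$ satisfies
$$\|\xi\|\le\frac{1+\sqrt r}{1-\sqrt r}\big(s_f(y)+L\omega(\sqrt r)+r\big).$$
Hence there are numbers $\varepsilon_k\to0$ such that, for large $k$,
$$\|\xi\|\le s_f(y)+\varepsilon_k\qquad(y\in V_2,\ \xi\in\partial f_k(y)).\tag{19}$$
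For large $k$, (5) also shows that every ball $\mathbb B(c,2\rho)$ with $c\in\Sigma$ meets $\operatorname{dom}f_k$. By (F1), $f_k$ is then finite on $V_2$.

Put $A:=2K+1$ and fix $\kappa>0$. By (1) there are arbitrarily small $\delta>0$ with
$$L\omega(\delta)\le\sigma:=\kappa\sqrt\delta.$$
Since $\delta/\sigma=\sqrt\delta/\kappa$, we can choose one for which $\sigma\le A$, $\delta/\sigma\le T$ and $A\delta/(3\sigma)+4\delta<\rho$. Proposition 3.6 applies to these data with $\Omega\subset V_1$, and the radius it provides does not depend on $k$.

For large $k$, the function $g=f_k$ satisfies condition (i) by (19). It satisfies condition (ii) by the second inequality in (5), used with a sufficiently small radius, because $s_f$ is bounded and uniformly continuous on $V_3$. For sequences as in (18) we therefore have
$$\limsup_{k\to\infty}\|\xi_k-\nabla f(\bar x)\|^2\le C_0\big(s_f(x(T))^2+AT\kappa^2\big).$$
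Let $\kappa\downarrow0$ first, and then $T\to\infty$. By (4), $s_f(x(T))\to\inf s_f=0$, which proves (18).

Taking $x_k=\bar x$ gives $\operatorname{gph}\partial f\subset\operatorname{Li}\operatorname{gph}\partial f_k$. The last assertion follows from (3). $\square$

Applied to constant sequences, this gives the determination theorem.

**Theorem 6.2.** *Let $H$ be a Hilbert space of dimension at least two, and let $\omega$ be a modulus. The following statements are equivalent.*

(a) *$\liminf_{\delta\downarrow0}\omega(\delta)/\sqrt\delta=0$.*

(b) *Whenever $f\in\mathcal F_\omega(H)$, $g\in\Gamma_0(H)$ and $s_g=s_f$ on a dense subset of $U_f$, one has $g=f+c$ for some real constant $c$.*

*The implication* (a)$\Rightarrow$(b) *also holds in dimension one.*

**Proof.** Assume (a), and let $f$ and $g$ be as in (b). The constant sequence $\{s_g\}$ brackets $s_f$. Theorem 6.1 gives $\partial g=\partial f$, so the two functions differ by a constant.

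If (a) fails, then $\omega(\delta)\ge c\sqrt\delta$ for some $c>0$ and all small $\delta$. Compose the functions of Example 5.1 with the orthogonal projection of $H$ onto a plane. The first of the resulting functions belongs to $\mathcal F_\omega(H)$, and the pair contradicts (b). $\square$

In $\mathbb R^n$, Theorem 6.2 says that under (1) a finite $f\in\mathcal F_\omega$ is, up to constants, the only convex almost everywhere solution of the eikonal equation $\|\nabla g\|=\|\nabla f\|$. Local compactness also makes the uniformity in Definition 2.2 automatic, so that the usual convergences of slopes all coincide.

**Theorem 6.3.** *Let $\omega$ satisfy (1), let $f\in\mathcal F_\omega(\mathbb R^n)$ and let $f_k\in\Gamma_0(\mathbb R^n)$, the norm being Euclidean. The following statements are equivalent.*

(a) *$\partial f_k\xrightarrow{P.K.}\partial f$.*

(b) *$s_{f_k}\xrightarrow{e}s_f$.*

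(c) *For each $x$ in some dense subset of $U_f$ there is a sequence $x_k\to x$ with $s_{f_k}(x_k)\to s_f(x)$.*

(d) *$s_{f_k}\to s_f$ almost everywhere in $U_f$.*

(e) *$\int\phi\,s_{f_k}\to\int\phi\,s_f$ for every nonnegative $\phi\in\mathcal C_c^\infty(U_f)$, the integrals being taken in $[0,+\infty]$.*

(f) *$s_{f_k}\to s_f$ uniformly on compact subsets of $U_f$.*

*If $n\ge2$ and $\omega$ violates (1), there are $f\in\mathcal F_\omega(\mathbb R^n)$ and $f_k\in\Gamma_0(\mathbb R^n)$ for which* (c), (d) *and* (e) *hold and* (a) *fails.*

**Proof.** The implication (a)$\Rightarrow$(b) is in (3). The implications (b)$\Rightarrow$(c), (f)$\Rightarrow$(d)$\Rightarrow$(c) and (f)$\Rightarrow$(e) are immediate. It remains to derive (a) and (f) from either (c) or (e).

Let $V\subset U_f$ be compact and let $r>0$. Cover $V$ by finitely many open balls $B_i\subset U_f$ of diameter less than $r$, on each of which $s_f$ oscillates by less than $r/2$. Under (c), use a point of the dense set in each $B_i$. Under (e), use a test function of integral one supported in $B_i$. In both cases we obtain, for all large $k$ and all $i$,
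$$\inf_{B_i}s_{f_k}\le\sup_{B_i}s_f+\frac r2,\qquad\sup_{B_i}s_{f_k}\ge\inf_{B_i}s_f-\frac r2.$$
This implies (5) on $V$. Hence $\{s_{f_k}\}$ brackets $s_f$, and Theorem 6.1 gives (a).

Applied to the subgradients of least norm, (18) shows that $s_{f_k}(x_k)\to s_f(\bar x)$ whenever $x_k\to\bar x\in U_f$. By compactness this is (f).

The last assertion follows from Example 5.1, composed with the orthogonal projection of $\mathbb R^n$ onto a plane. $\square$

Theorem 6.2 is exact for classes defined by a modulus, but it does not characterize the individual functions that are determined in this way. It does imply that most of them are. Let $\mathcal K_n$ be the set of convex functions $f:\mathbb R^n\to[0,+\infty[$ with $f(0)=0$. It is completely metrizable for the topology of locally uniform convergence.

**Corollary 6.4.** *For every $f$ in a dense $G_\delta$ subset of $\mathcal K_n$, each convex $g:\mathbb R^n\to\mathbb R$ with $\|\nabla g\|=\|\nabla f\|$ almost everywhere differs from $f$ by a constant.*

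**Proof.** Let $N_j$ be the set of $f\in\mathcal K_n$ that admit such a $g$ with $g(0)=0$ and $\max_{\mathbb B[0,j]}|f-g|\ge1/j$.

Suppose that $f_i\in N_j$ converge to $f$. The corresponding functions $g_i$ are uniformly Lipschitz on each ball, so a subsequence converges locally uniformly to a convex $g$. The gradients of convergent convex functions converge almost everywhere [17, Theorem 24.5]. Hence $g$ shows that $f\in N_j$, and $N_j$ is closed.

Moreau envelopes form a dense subset of $\mathcal K_n$ and have Lipschitz gradients. By Theorem 6.2, none of them lies in $N_j$. The conclusion follows from Baire's theorem. $\square$

## References

[1] P. Albano, P. Cannarsa, K. T. Nguyen, C. Sinestrari: *Singular gradient flow of the distance function and homotopy equivalence*, Math. Ann. 356 (2013) 23–43.

[2] H. Attouch: *Variational Convergence for Functions and Operators*, Pitman, London (1984).

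[3] E. N. Barron, P. Cannarsa, R. Jensen, C. Sinestrari: *Regularity of Hamilton–Jacobi equations when forward is backward*, Indiana Univ. Math. J. 48 (1999) 385–409.

[4] T. Boulmezaoud, P. Cieutat, A. Daniilidis: *Gradient flows, second-order gradient systems and convexity*, SIAM J. Optim. 28 (2018) 2049–2066.

[5] T. Z. Boulmezaoud, A. Daniilidis, T. M. Lê: *A convexity criterion via the De Giorgi slope*, arXiv:2606.01154 (2026).

[6] H. Brézis: *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam (1973).

[7] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski: *Nonsmooth Analysis and Control Theory*, Springer, New York (1998).

[8] A. Daniilidis, D. Drusvyatskiy: *The slope robustly determines convex functions*, Proc. Amer. Math. Soc. 151 (2023) 4751–4756.

[9] A. Daniilidis, D. Salas, S. Tapia-García: *A slope generalization of Attouch theorem*, Math. Programming 212 (2025) 319–348.

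[10] A. Daniilidis, D. Salas, S. Tapia-García: *Determination of (unbounded) convex functions via Crandall–Pazy directions*, arXiv:2504.07259 (2025).

[11] I. Ekeland: *On the variational principle*, J. Math. Anal. Appl. 47 (1974) 324–353.

[12] J.-M. Lasry, P.-L. Lions: *A remark on regularization in Hilbert spaces*, Israel J. Math. 55 (1986) 257–266.

[13] M. Muratori, G. Savaré: *Gradient flows and evolution variational inequalities in metric spaces. II: Variational convergence*, arXiv:2612.15092 (2026).

[14] P. Pérez-Aros, D. Salas, E. Vilches: *Determination of convex functions via subgradients of minimal norm*, Math. Programming 190 (2021) 561–583.

[15] P. Pérez-Aros, L. Thibault, D. Zagrodny: *Convergence of slopes in Asplund spaces*, J. Convex Analysis 32 (2025) 661–680.

[16] P. Pérez-Aros, L. Thibault, D. Zagrodny: *Convergence of subdifferentials versus convergence of slopes*, J. Convex Analysis 33 (2026) 1013–1048.

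[17] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

[18] L. Thibault, D. Zagrodny: *Determining functions by slopes*, Comm. Contemp. Math. 25/7 (2023), art. no. 2250014.
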